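# The Minimax Standard in the Extended Sequence-Compound Problem and Rates of Convergence to It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the extended sequence-compound problem, the average risk over $n$ problems is compared with the Bayes envelope $R^k(G_n^k)$, where $G_n^k$ is the empirical distribution of $k$ consecutive parameters. We determine the smallest risk that can in fact be guaranteed in terms of $G_n^k$. It is given by $S^k(G)$, the largest Bayes risk, with the whole past observed, of a stationary parameter process with $k$-dimensional marginal $G$.

Consider squared error loss and $N$ parameter values, whose densities are linearly independent with finite chi-square divergences. One procedure, depending on neither $n$ nor $k$, has risk at most $S^k(G_n^k)+O(N^kn^{-1}\log n)$ at every parameter sequence. No procedure, even one that is told $G_n^k$, can guarantee less than $S^k(G_n^k)-O(N^{2k}n^{-1}\log^2n)$. With one more logarithm, both bounds hold for bounded Normal and Poisson parameters when $G_n^k$ is recorded on a partition into $N$ cells. The procedure is obtained from a minimax theorem.

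Under squared error loss, in the families we treat, $R^k(G)=S^k(G)$ exactly when some stationary extension of $G$ makes the observations Markov of order $k-1$. For Normal and Poisson parameters in an interval and $k\ge2$, this fails on an open dense set. For two Normal means it fails at every $G$ other than a product measure. For symmetric binary parameters and $k=2$, we find the exact threshold for equality under binary symmetric noise, and the weak-signal expansion of $S^2$ under Normal noise.

## INTRODUCTION

The simple envelope $R(G_n)$ has two justifications as a standard: it can be attained, and a statistician who knows $G_n$ cannot guarantee appreciably less. The second goes back to Hannan and Robbins (1955) in the non-sequential problem. It was extended and sharpened by Hannan and Huang (1972), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024).

To take advantage of the order of the parameters, Swain (1965), Johns (1967), and Gilliland and Hannan (1969) turned to $R^k(G_n^k)$. Yu (1970) attained this standard at the rates $n^{-1/2}$ in discrete exponential families and $n^{-1/(k+4)}$ in the Normal family. Vardeman (1982) treated finite state components. The same standard is the sliding-window benchmark of universal denoising and filtering (Weissman et al. (2005, 2007)), for which Viswanathan and Ordentlich (2009) gave lower bounds on the regret.

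This work supplies the first justification for $R^k$. We ask about the second: what is the minimax risk over the parameter sequences having a given $G_n^k$, and can it be attained without knowing $G_n^k$? The arguments for $k=1$ rest on permutation symmetry, which is lost for $k\ge2$. The two natural guesses are $R^k(G)$ and the Bayes risk of the Markov chain determined by $G$. Both turn out to be wrong in general.

Chapter 1 gives the answer. Theorem 1.1 shows that one procedure attains $S^k$ for all $n$ and $k$. Theorem 1.2 is the converse on each individual class of sequences, and extends the Hannan–Robbins conclusion to order $k$. Neither theorem assumes mixing or positivity of $G_n^k$. In the finite case with squared error, Proposition 1.1 shows that the order $n^{-1}\log n$ and the range $N^k=o(n)$ in Theorem 1.1 are essentially best possible. For comparison, the sliding-window bounds cited above grow exponentially with the window. Combined with our Proposition 1.2, they would reach $S^k$ only at the rate $1/\log n$.

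Chapter 2 decides when $R^k=S^k$. Its first example shows that $R^2$ may capture an arbitrarily small fraction of the improvement over $R$ that $G_n^2$ guarantees.

Several ideas are borrowed.

- Bounding regret by the divergence from a mixture is standard; see No and Weissman (2014) for minimax filtering.
- Stationary priors describe limiting minimax risks in particular problems in Donoho, Johnstone and Montanari (2013). The limit statement in Corollary 1.1 could also be derived from universal filtering. The finite-sample theorems are the main contribution.
- The repeated rounding in Theorem 1.2 is modelled on the bin packing argument of Karmarkar and Karp (1982).
- Proposition 1.2 is a minimax counterpart of the short-memory bound of Sharan et al. (2018).
- The positivity calculation in Example 2 is equivalent to Gray's (1970) calculation of the critical distortion of a Markov source.

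**Notational Conventions.** Logarithms are natural. The letters $C$ and $c$ denote positive constants depending only on the component problem. For $n\ge k$, $G_n^k$ puts mass $1/n$ on each $(\theta_{i-k+1},\dots,\theta_i)$, $1\le i\le n$, with indices read modulo $n$. This cyclic version is within $(k-1)/n$ of Yu's in total variation.

# CHAPTER 1. THE STATIONARY ENVELOPE

## 1.1. Introduction

Let $\Omega\subset\mathbb R$ be compact, with at least two points. Let $p_\theta$ be densities on $\mathbb R$ with respect to a $\sigma$-finite measure $\nu$, with $\theta\mapsto p_\theta$ continuous in $L_1(\nu)$. The action space is a compact interval. The loss $L(\theta,t)\ge0$ is continuous, and convex in $t$, so randomization is unnecessary.

Given $\theta=(\theta_1,\theta_2,\dots)$, the $X_i$ are independent with densities $p_{\theta_i}$. A procedure $\phi$ takes the action $\phi_i(X_1,\dots,X_i)$ in problem $i$, and has risk
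$$R_n(\theta,\phi)=n^{-1}\sum_{i=1}^nE_\theta L(\theta_i,\phi_i).$$

For a distribution $G$ on $\Omega^m$, let $R^m(G)$ be the Bayes risk for the last coordinate when all $m$ observations are available. The risk functions of all rules are uniformly bounded and equicontinuous, so $R^m$ is weakly continuous.

For a stationary law $\mu$ on $\Omega^{\mathbb Z}$ with marginals $\mu_m$, the sequence $R^m(\mu_m)$ is non-increasing. Its limit $R^\infty(\mu)$ is upper semicontinuous in $\mu$. Call $G$ on $\Omega^k$ *stationary* if it equals some $\mu_k$, and define the *stationary envelope*
$$S^k(G)=\max\{R^\infty(\mu):\ \mu\text{ stationary},\ \mu_k=G\}.\tag{1.1}$$
By compactness, the maximum is attained and $S^k$ is upper semicontinuous. Clearly $S^k\le R^k$, and independent parameters show that $S^1=R^1=R$. Each $G_n^k$ is stationary, being a marginal of a periodic sequence with uniform phase.

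**Types.** If $\Omega$ is finite, we put $N=|\Omega|$ and call its points *cells*. Otherwise, for each $N\ge2$, the cells are obtained by cutting the convex hull of $\Omega$ into $N$ equal intervals. The *label* of a parameter is its cell. Throughout, $d=N^k$.

The *type* $T_n(\theta)$ is the distribution on the $d$ strings of $k$ labels induced by $G_n^k$. Put
$$S_N^k(T)=\sup\{R^\infty(\mu):\ \mu\text{ stationary, and }k\text{ consecutive labels have law }T\}.$$
For finite $\Omega$, $S_N^k(T_n(\theta))$ is simply $S^k(G_n^k)$.

**The assumption on the component.** For a distribution $H$ on $\Omega$, let $p_H=\int p_\theta\,dH$. Let $\psi_H(x)$ be a Bayes rule, jointly measurable in $H$ and $x$. Let $\Delta(H,H')$ be the excess of the risk of $\psi_{H'}$ against $H$ over $R(H)$, and let $K(H,H')=\int p_H\log(p_H/p_{H'})\,d\nu$. We assume that there are numbers $\lambda_n$ with
$$\Delta(H,H')\le\lambda_n\{K(H,H')+n^{-1}\}\quad\text{for all }H,H',n.\tag{A}$$

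The Appendix verifies (A) for squared error loss, with actions in the convex hull of $\Omega$, in three cases.

- **(E1)** $\Omega$ is finite, the $p_\theta$ are linearly independent, and all $\int p_\theta^2/p_{\theta'}\,d\nu$ are finite. Here $\lambda_n=C$.
- **(E2)** The family is Normal $(\theta,1)$ and $\Omega=[-a,a]$. Here $\lambda_n=C\log(n+1)$.
- **(E3)** $p_\theta(x)=\theta^xh(\theta)g(x)$ for $x=0,1,\dots$, where $g>0$ and $g(x)/g(x+1)\le C(x+1)$, and $\Omega=[0,a]$ with $a$ below the radius of convergence. Here $\lambda_n=C\log(n+1)$. The Poisson and negative binomial families are included.

For the linear loss two-action problem in these families, (A) holds with $(n\lambda_n)^{1/2}$ in place of $\lambda_n$.

## 1.2. Some Useful Results

For a prior $\pi$ on $\Omega^m$, let $B(\pi)$ be the minimum over procedures of the expected total loss in the $m$ problems. For stationary $\mu$,
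$$B(\mu_m)=\sum_{i=1}^mR^i(\mu_i)\ge mR^m(\mu_m)\ge mR^\infty(\mu).\tag{1.2}$$
If $\pi'$ and $\pi''$ are the marginals of $\pi$ on an initial segment and on the remaining coordinates, then
$$B(\pi)\le B(\pi')+B(\pi''),\tag{1.3}$$
with equality when the two segments are independent.

**Lemma 1.1.** *Let $\pi_z$ be finitely many priors, $\pi_z$ being on $\Omega^{m_z}$, and let $\omega_z>0$ satisfy $\sum\omega_z\le1$. There is a procedure whose expected total loss in the first $m_z$ problems under $\pi_z$ is at most*
$$B(\pi_z)+\lambda_n\{\log(1/\omega_z)+1\}$$
*for every $z$ and every $n\ge m_z$.*

**Proof.** Extend each prior to infinite sequences by appending a constant. Let $H_i^z$ and $H_i$ be the conditional laws of $\theta_i$ given $X_1,\dots,X_{i-1}$, under $\pi_z$ and under the normalized mixture $\sum\omega_z\pi_z$ respectively. Use $\phi_i=\psi_{H_i}(X_i)$.

Under $\pi_z$, the excess over $B(\pi_z)$ is $\sum_{i\le m_z}E\Delta(H_i^z,H_i)$. By the chain rule, $\sum_{i\le m_z}EK(H_i^z,H_i)$ is the Kullback–Leibler divergence between the two laws of $(X_1,\dots,X_{m_z})$. Their density ratio is at most $1/\omega_z$. Now apply (A). ∎

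Taking equal weights shows that if $\pi=\sum_zP(z)\pi_z$ is a mixture of at most $M$ priors on $\Omega^m$, and $m\le n$, then
$$B(\pi)\le\sum_zP(z)B(\pi_z)+\lambda_n(\log M+1).\tag{1.4}$$

**Lemma 1.2.** *Let $n\ge k$. If $\pi$ is concentrated on words in $\Omega^n$ having the same type $T$ and the same last $k-1$ labels, then $B(\pi)\le nS_N^k(T)$.*

**Proof.** Concatenate independent words drawn from $\pi$, and shift by a uniform phase. This gives a stationary law $\mu$. Each word is preceded by a copy of its own last $k-1$ labels, so $k$ consecutive labels have law exactly $T$. A statistician who is told the phase gains nothing from earlier words, and has Bayes risk $B(\pi)/n$. Hence $R^\infty(\mu)\ge B(\pi)/n$. ∎

## 1.3. Main Results

**Theorem 1.1.** *Under (A), there is a procedure $\phi^*$ such that, for all $n\ge k\ge1$, all $N$ as above and all $\theta$,*
$$R_n(\theta,\phi^*)\le S_N^k(T_n(\theta))+7\lambda_n\,\frac dn\Big\{1+\log\Big(1+\frac nd\Big)\Big\}.$$

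**Proof.** We use the minimax theorem of Fan (1953) in the following form. Let $F_\alpha$ be real-valued, convex, lower semicontinuous functions on a compact convex set. If each finite convex combination of them is non-positive at some point, then there is one point at which all are non-positive.

Replace $\nu$ by an equivalent probability measure, and regard $\phi_i$ as an element of $L_2(\nu^i)$. In the product of the weak topologies, the procedures form a compact convex set. Each $R_n(\theta,\cdot)$ is convex and norm continuous, hence weakly lower semicontinuous.

Write $\ell=1+\log(1+n/d)$. For $\alpha=(n,k,N,\theta_1,\dots,\theta_n)$, put
$$F_\alpha(\phi)=nR_n(\theta,\phi)-nS_N^k(T_n(\theta))-7\lambda_nd\ell.$$

Take a finitely supported distribution on the indices $\alpha$. Group them by $z=(n,k,N,T,u)$, where $T$ is the type and $u$ is the string of the last $k-1$ labels. Let $\pi_z$ be the conditional law of $(\theta_1,\dots,\theta_n)$ given $z$. There are at most $\binom{n+d}{d}$ types, so the weights defined by
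$$1/\omega_z=n(n+1)\,k(k+1)\,N(N+1)\,N^{k-1}\binom{n+d}{d}$$
sum to at most one.

Both $n+1$ and the binomial coefficient are at most $e^{d\ell}$. Each of $k(k+1)$, $N(N+1)$ and $N^{k-1}$ is at most $e^d$. Thus $\log(1/\omega_z)+1\le7d\ell$.

By Lemmas 1.1 and 1.2, one procedure makes the conditional mean of $F_\alpha$ given $z$ non-positive for every $z$. The minimax theorem now applies. ∎

**Theorem 1.2.** *Assume (A). Let $n\ge k$, and let $T$ be the type of some word in $\Omega^n$. Every procedure $\phi$, which may depend on $n$ and $T$, satisfies*
$$\sup_{\theta:\,T_n(\theta)=T}R_n(\theta,\phi)\ \ge\ S_N^k(T)-9\lambda_n\,\frac{d^2\log^2(n+1)}n .$$

A stationary law with label marginal $T$ may give no probability at all to words of type $T$. We therefore cut it into pieces, and assemble these into a prior carried by exactly that type.

**Proof.** Fix a stationary $\mu$ under which $k$ consecutive labels have law $T$. Put $\kappa=3\lambda_nd\log(n+1)$.

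Consider the directed graph whose vertices are the strings of $k-1$ labels. Its $d$ edges are the strings of $k$ labels, each leading from its prefix to its suffix. An initial vertex and a word in $\Omega^m$ determine a walk of $m$ steps, by appending the labels of the word one at a time. The vector $nT$ counts the edges of a closed walk. It is therefore integral, balanced at every vertex, and has connected support.

A *piece* is an initial vertex together with a prior $\pi$ on some $\Omega^m$, $1\le m\le n$, under which the vector of edge counts of the walk is almost surely a constant $\mathbf c(\pi)$. The initial vertex and $\mathbf c(\pi)$ determine the terminal vertex and the set of vertices visited.

*Step 1: cutting a piece.* Cut each word of a piece after $t$ steps, where $t\in\{1,\dots,m-1\}$ may depend on the word. Let $Z$ be the vector of edge counts of the first part. It takes at most $(n+1)^d$ values, and it determines both $t$ and the vertex at the cut.

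Given $Z=z$, the laws of the two parts are thus pieces $\pi_z'$ and $\pi_z''$, with $\mathbf c(\pi_z')+\mathbf c(\pi_z'')=\mathbf c(\pi)$. By (1.4) and (1.3),
$$\sum_zP(z)\{B(\pi_z')+B(\pi_z'')\}\ge B(\pi)-\kappa.\tag{1.5}$$

*Step 2: a fractional solution.* Under $\mu$, start the walk of $(\theta_1,\dots,\theta_n)$ at the vertex formed by the preceding $k-1$ labels. Condition on this vertex and on the edge counts. By stationarity, (1.2) and (1.4), we obtain finitely many pieces $\pi_j$ and weights $w_j\ge0$ with
$$\sum_jw_j\mathbf c(\pi_j)=nT,\qquad\sum_jw_jB(\pi_j)\ge nR^\infty(\mu)-\kappa.$$
Call these two sums the *count* and the *value* of the weighted family.

*Step 3: rounding.* Suppose a finite weighted family has an integral count, and all its pieces have length at most $2^l$. Maximize the value over non-negative weights that give the same count. The feasible set is a bounded polytope, so the maximum is attained at an extreme point. There the vectors $\mathbf c(\pi_j)$ with $w_j>0$ are linearly independent. In particular there are at most $d$ of them.

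Set aside $\lfloor w_j\rfloor$ copies of each $\pi_j$. The family that remains has an integral count and total weight less than $d$.

- If $l\ge1$, cut each remaining piece of length greater than $2^{l-1}$ at $t=2^{l-1}$. A piece of weight $w$ is replaced by the pieces $\pi_z',\pi_z''$, each with weight $wP(z)$. The count is unchanged, and by (1.5) the value falls by at most $d\kappa$. Repeat the step with $l-1$.
- If $l=0$, the linearly independent vectors are distinct unit vectors. The weights are then integers, and nothing remains.

Starting from $l=\lceil\log_2n\rceil$, we end with a finite list of pieces, repetitions allowed, such that
$$\sum_j\mathbf c(\pi_j)=nT,\qquad\sum_jB(\pi_j)\ge nR^\infty(\mu)-\kappa(1+d\lceil\log_2n\rceil).$$

*Step 4: connecting.* Form a directed multigraph $D$ with one arc for each listed piece, from its initial to its terminal vertex, and discard isolated vertices. Since $nT$ is balanced, so is $D$. It has at most $N^{k-1}\le d/2$ components.

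Suppose it has more than one. Since the support of $nT$ is connected, two pieces in different components visit a common vertex $v$. Cut each of them at its first visit to $v$, unless $v$ is already one of its endpoints. In each cut, choose a single $z$ for which $B(\pi_z')+B(\pi_z'')\ge B(\pi)-\kappa$, as (1.5) permits. The total count is unchanged, and the two components merge. After at most $d-2$ cuts, $D$ is connected.

*Step 5: the prior.* A connected balanced multigraph has an Euler circuit. Draw independent words from the pieces, and concatenate them in the order of the circuit. The resulting word has length $n$, and its walk is closed, with edge counts $nT$. The initial vertex of the walk is thus the string of the last $k-1$ labels of the word, so the word has type $T$.

By the case of equality in (1.3), the law $\pi$ of this word satisfies
$$B(\pi)\ge nR^\infty(\mu)-\kappa d(\log_2n+2)\ge nR^\infty(\mu)-9\lambda_nd^2\log^2(n+1).$$
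The supremum in the theorem is at least $B(\pi)/n$. Finally take the supremum over $\mu$. ∎

Together, the theorems show that the minimax risk on every type class is $S_N^k(T)+O(\lambda_nd^2n^{-1}\log^2(n+1))$, and that $\phi^*$ is minimax on all the classes at once to this accuracy.

## 1.4. Consequences and Sharpness

The cells disappear in the limit.

**Corollary 1.1.** *Assume (A) with $\lambda_n\log n=o(n)$. For every $k$ and every stationary $G$ on $\Omega^k$,*
$$\min_\phi\ \sup_{\theta:\,G_n^k\to G}\ \limsup_nR_n(\theta,\phi)=S^k(G),$$
*and $\phi^*$ attains the minimum. Here $G_n^k\to G$ means weak convergence.*

**Proof.** If $\Omega$ is infinite, let $N\to\infty$ so slowly that the remainder in Theorem 1.1 vanishes. Any distributions that agree with $G_n^k$ on products of cells also converge to $G$. Upper semicontinuity of $S^k$ gives the upper bound.

Conversely, let $\mu$ attain (1.1), and concatenate independent words with laws $\mu_1,\mu_2,\mu_3,\dots$. The sum of a bounded function over the windows inside the $j$th word has variance $O(j^2)$, while the first $j$ words have total length of order $j^2$. Kolmogorov's strong law gives $G_n^k\to G$ almost surely. Every procedure has expected loss at least $R^\infty(\mu)$ in every problem. By Fatou's lemma for bounded variables, $E\limsup_nR_n(\theta,\phi)\ge S^k(G)$. ∎

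**Remark.** In (E2) and (E3) with $k\ge2$, the cells cannot be dropped from Theorem 1.1. Take independent uniform $\theta_i$. They are almost surely distinct, so the only stationary extension of $G_n^k$ is periodic. Its phase is determined by the infinite past, and hence $S^k(G_n^k)=0$. Yet every procedure has mean risk at least the positive Bayes risk of the uniform prior.

**Proposition 1.1.** *In case (E1), let $\mathcal D_n^k=\inf_\phi\sup_\theta\{R_n(\theta,\phi)-S^k(G_n^k)\}$.*

*(a) For fixed $k$, $\mathcal D_n^k$ is of exact order $n^{-1}\log n$.*

*(b) Let $k=k_n\le n$. If $N^k/n\to0$, then $\mathcal D_n^k\to0$. If $N^k/n\to\infty$, then $\liminf\mathcal D_n^k>0$.*

**Proof.** The upper bounds follow from Theorem 1.1.

(a) Let the $\theta_i$ be independent on two points of $\Omega$, with probabilities $w$ and $1-w$. Give $w$ a smooth prior on $[1/3,2/3]$ with finite Fisher information. Since $S^k(G_n^k)\le R(G_n^1)$ and $R$ is concave, the mean regret is at least
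$$n^{-1}\sum_iE\{\phi_i-\psi_w(X_i)\}^2.$$

We have $p_w\ge\frac23p_{1/2}$. Differentiating the posterior mean gives $\|\psi_w-\psi_{w'}\|\ge c|w-w'|$ in $L_2(p_{1/2})$. Choose $\hat w$ so that $\psi_{\hat w}$ is nearest to $\phi_i(X_1,\dots,X_{i-1},\cdot)$ in this norm. The $i$th term is then at least $cE(\hat w-w)^2$, which is at least $c/i$ by the van Trees inequality. Thus $\mathcal D_n^k\ge cn^{-1}\log(n+1)$ for every $k$.

(b) Apply Lemma 1.1 to the point masses on $\Omega^m$, with weights given by $\mu_m$. This bounds $B(\mu_m)$ by $C\{\operatorname{Ent}(\mu_m)+1\}$, where Ent is Shannon entropy. Dividing by $m$ and letting $m\to\infty$ gives
$$S^k(G)\le C\operatorname{Ent}_G(\theta_k\mid\theta_1,\dots,\theta_{k-1}).$$
For $G=G_n^k$, this conditional entropy is at most $\log N$ times the fraction of positions whose $(k-1)$-block occurs elsewhere in the word.

Since $S^k(G_n^k)$ is non-increasing in $k$, we may suppose $k\le n/2$. For independent uniform $\theta_i$, the blocks at two distinct positions then agree with probability $N^{1-k}$. Hence $ES^k(G_n^k)\le CnN^{1-k}\to0$, while the mean risk of every procedure is at least a positive constant. ∎

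The next result bounds the error made by using a finite window in (1.1). For finite $\Omega$, it approximates $S^k$ by a finite-dimensional concave program.

**Proposition 1.2.** *Assume (A) and let $m\ge k$. With the supremum taken over stationary $\mu$ having label marginal $T$,*
$$0\le\sup_\mu R^m(\mu_m)-S_N^k(T)\le\lambda_m(k\log N+1)/m.$$

**Proof.** Only the second inequality needs proof. Under $\mu$, let $U$ be the $k-1$ labels preceding $(\theta_1,\dots,\theta_m)$. Build a stationary chain of words, drawing each from the conditional law of $(\theta_1,\dots,\theta_m)$ given that $U$ equals the last $k-1$ labels of the previous word. A uniform phase gives a stationary law $\mu'$ with label marginal $T$.

Given the phase and $U$, earlier words are irrelevant. By (1.4) and (1.2),
$$mR^\infty(\mu')\ge mR^m(\mu_m)-\lambda_m(k\log N+1).\qquad∎$$

# CHAPTER 2. COMPARISON WITH THE EXTENDED BAYES ENVELOPE

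## 2.1. A Criterion for Equality

In this chapter the loss is squared error. We use the property
$$\Delta(H,H')=0\quad\text{if and only if}\quad p_H=p_{H'}.\tag{I}$$
It holds in (E2), where $\psi_H(x)=x+p_H'(x)/p_H(x)$. It holds in (E3), where
$$\psi_H(x)p_H(x)=p_H(x+1)g(x)/g(x+1).$$
It also holds for two distinct, mutually absolutely continuous distributions, since the posterior mean is then strictly monotone in the prior weight.

**Theorem 2.1.** *Under (I), $S^k(G)=R^k(G)$ if and only if some stationary $\mu$ with $\mu_k=G$ makes the observations a Markov chain of order $k-1$. In that case these $\mu$ are exactly the maximizers in (1.1).*

**Proof.** Under $\mu$, let $H_m$ be the law of $\theta_0$ given $X_{-m+1},\dots,X_{-1}$. Then $p_{H_m}$ is the corresponding conditional density of $X_0$. For $m\ge k$,
$$R^k(G)-R^m(\mu_m)=E\Delta(H_m,H_k).$$
By (I), $R^\infty(\mu)=R^k(G)$ exactly when $p_{H_m}=p_{H_k}$ almost surely for all $m\ge k$. This is the Markov property. The theorem follows because the maximum in (1.1) is attained. ∎

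**Theorem 2.2.** *Let $k\ge2$.*

*(a) In (E2) and (E3), $S^k(G)<R^k(G)$ on a weakly open dense set of stationary $G$.*

*(b) Let $\Omega$ consist of two Normal means, or two positive parameters of a family in (E3). Then $S^k(G)=R^k(G)$ if and only if $G$ is a product measure.*

**Proof.** (a) The set is open because $R^k-S^k$ is lower semicontinuous.

Given $G$, choose $b>0$ in $\Omega$ that is not an atom of its one-dimensional marginal. For $0<t<1$, put $G_t=(1-t)G+t\delta_{(b,\dots,b)}$. In any stationary extension of $G_t$, the events $\{\theta_i=b\}$ coincide almost surely. The constant sequence $b$ therefore has probability $t$.

If the observations were Markov, their transition density would be everywhere positive, and their law would be ergodic. An ergodic law is extreme among stationary laws, so it would equal the law of independent observations from $p_b$. This contradicts the identifiability of mixtures in these families. Hence $S^k(G_t)<R^k(G_t)$, and $G_t\to G$ as $t\to0$.

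(b) For a product measure, use independent parameters. Conversely, suppose the observations are Markov under $\mu$.

Let $\xi_i\in\{0,1\}$ indicate which value $\theta_i$ takes, and let $y_i$ be the corresponding likelihood ratio at $x_i$. Relative to the product density for $\xi\equiv0$, the first $m$ observations have density $F_m(y)=E\prod_iy_i^{\xi_i}$. The Markov property gives
$$F_m(y)\prod_{i=2}^{m-k+1}F_{k-1}(y_i,\dots,y_{i+k-2})=\prod_{i=1}^{m-k+1}F_k(y_i,\dots,y_{i+k-1}).$$
Each $y_i$ takes infinitely many values, so this is an identity of polynomials.

Every irreducible factor of $F_m$ divides a factor on the right, and so involves only variables from one window of length $k$. Since $F_m$ has degree at most one in each variable, different irreducible factors involve disjoint sets of variables. Consequently $\xi_1,\dots,\xi_m$ split into mutually independent groups, each of diameter less than $k$.

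If the $\xi_i$ are not independent, choose a minimal finite set $A$ of indices on which they are dependent, and let $j\ge1$ be its diameter. By minimality and stationarity, every translate of $A$ inside $\{1,\dots,m\}$ lies in a single group. Successive translates by $j$ overlap, so they all lie in the same group. For large $m$ this contradicts the bound on the diameter. ∎

Yu's Normal and Poisson procedures have risk tending to $R^k(G)$ whenever $G_n^k\to G$. By Corollary 1.1 and Theorem 2.2(a), for $k\ge2$ they fail to be asymptotically minimax at an open dense set of $G$.

## 2.2. Examples

Let $G_r$ denote the law of two fair signs with correlation $r$, multiplied by $a$ in the first example.

**Example 1 (Normal).** Let $\Omega=\{-a,a\}$.

**Theorem 2.3.** *Fix $0\le r<1$, and let $\mu^r$ be the Markov chain with marginal $G_r$. As $a\to0$,*
$$\begin{aligned}
R^2(G_r)&=a^2-a^4(1+r^2)+o(a^4),\\
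S^2(G_r)&=a^2-a^4\sum_{j\ge0}\{1-j(1-r)\}_+^2+o(a^4),\\
R^\infty(\mu^r)&=a^2-a^4/(1-r^2)+o(a^4).
\end{aligned}$$

**Proof.** Write $X_i=a\sigma_i+Z_i$, $s=1-r$, $t_j=(1-js)_+$ and $r_j=E\sigma_0\sigma_j$.

In any stationary extension, $P(\sigma_0\ne\sigma_j)\le js/2$, so $t_jr_j\ge t_j^2$. The estimate $a^2\sum_{j\ge0}t_jX_{-j}$ therefore has risk at most
$$a^2-a^4\sum t_j^2+a^6\Big(\sum t_j\Big)^2 .$$
Truncating it to $[-a,a]$ can only lower the risk. This is the upper bound for $S^2$.

For the lower bound, fix $0<\eta\le1$ and define a Markov chain $(U_i,\sigma_i)$ as follows. With probability $\eta$, $U_i$ is drawn afresh uniformly from $[0,1)$; otherwise $U_i=U_{i-1}+s$ modulo one. If $U_i<s$, then $\sigma_i$ is a fresh fair sign; otherwise $\sigma_i=\sigma_{i-1}$. At each step both coordinates are renewed with probability $\eta s$, independently of the past. Take the stationary version.

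Here $r_j=P(U_1,\dots,U_j\ge s)$. Given the times at which $U$ is redrawn, this probability is a product of factors $t_g\le r^g$ over run lengths $g$ summing to $j$. Hence $r_1=r$, $r_j\le r^j$, and $r_j\to t_j$ as $\eta\to0$. The choice $\eta=1$ gives $\mu^r$.

Let $M=\lceil a^{-1/4}\rceil$, let $\mathcal F$ be generated by $(U_{-M},\sigma_{-M})$, and put
$$\hat\sigma=E(\sigma_0\mid\mathcal F,X_{-M+1},\dots,X_0).$$
Given $\mathcal F$, earlier observations are irrelevant, so $R^\infty\ge a^2(1-E\hat\sigma^2)$.

The likelihood is proportional to $\exp(a\sum_{j<M}\sigma_{-j}X_{-j})$. Expand in the coefficient $a$, with the $X$'s held fixed. The second derivative is a third cumulant of bounded variables, so
$$\hat\sigma=E(\sigma_0\mid\mathcal F)+a\sum_{j<M}\operatorname{Cov}(\sigma_0,\sigma_{-j}\mid\mathcal F)X_{-j}+O\Big(a^2\Big(\sum_{j<M}|X_{-j}|\Big)^2\Big).$$

The first term, and each difference $\operatorname{Cov}(\sigma_0,\sigma_{-j}\mid\mathcal F)-r_j$, is $O((1-\eta s)^{M/2})$. To see this, use a renewal in $(-M,-j]$ when $j\le M/2$, and one in $(-j,0]$ otherwise. Since $a^2M^2=o(a)$, we obtain $\hat\sigma=a\sum_{j<M}r_jZ_{-j}+o(a)$ in $L_2$.

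The same expansion without $\mathcal F$ bounds $R^\infty$ from above. Thus
$$R^\infty=a^2-a^4\sum_{j\ge0}r_j^2+o(a^4).$$
Letting $\eta\to0$, with dominated convergence, gives the lower bound for $S^2$. Taking $\eta=1$ gives the third formula. The expansion with two observations and no $\mathcal F$ gives the first. ∎

The simple envelope here is $a^2-a^4+o(a^4)$. In units of $a^4$, and for $r$ near one, $R^2$ improves on it by less than $1$. The improvement that can be guaranteed is asymptotic to $1/\{3(1-r)\}$, while the Markov model predicts $1/\{2(1-r)\}$. The nearly least favourable processes constructed above redraw their sign at almost regular intervals.

**Example 2 (Binary symmetric noise).** Let $\Omega=\{-1,1\}$, and let $X=-\theta$ with probability $\epsilon\in(0,\frac12)$ and $X=\theta$ otherwise. In contrast with Theorem 2.2(b), the extended envelope is now optimal on a whole interval of correlations.

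**Theorem 2.4.** *$S^2(G_r)=R^2(G_r)$ if and only if*
$$|r|\le\big(\sqrt\epsilon+\sqrt{1-\epsilon}\,\big)^{-4}.$$
*In this range the least favourable process is unique. Its correlation at lag $j\ge1$ is $(1-2\epsilon)^{2j-2}r^j$.*

**Proof.** The case $r=0$ follows at once from Theorem 2.1, so let $r\ne0$. Put $\delta=1-2\epsilon$ and $\rho=\delta^2r$. If the observations are Markov, their law is $Q(x)=2^{-m}\prod_i(1+\rho x_ix_{i+1})$. Inverting the noise, the only possible parameter law is
$$A_m(\sigma)=\sum_xQ(x)\prod_{i=1}^m\frac{1+\sigma_ix_i/\delta}2 .$$
These signed measures are consistent and shift invariant, with lag-$j$ correlation $\rho^j/\delta^2$. By Theorem 2.1, equality holds exactly when they are all non-negative.

Let $D_m$ be the same sum with an extra factor $x_m$, and put $A_0=1$, $D_0=0$. Appending a sign $\sigma$ gives
$$2A_{m+1}=A_m+\sigma\rho D_m/\delta,\qquad2D_{m+1}=\rho D_m+\sigma A_m/\delta.$$
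With $y_m=\rho D_m/(\delta A_m)$, this becomes
$$A_{m+1}=\tfrac12A_m(1+\sigma y_m),\qquad|y_{m+1}|=f(-\sigma y_m),\qquad f(z)=|r|\,\frac{1-\delta^2z}{1-z},$$
as long as $|y_m|<1$. The function $f$ is increasing on $(-1,1)$. The largest possible $|y_m|$ is therefore the $m$th iterate of $f$ at $0$, until an iterate reaches $1$.

If $f$ has a fixed point in $[0,1)$, all iterates stay below $1$, and every $A_m$ is positive. Otherwise some iterate is at least $1$. If it exceeds $1$, some $A_{m+1}$ is negative. If it equals $1$, some word has $A_{m+1}=0$ and $D_{m+1}\ne0$, so some $A_{m+2}$ is negative.

The fixed points solve $z^2-(1+\delta^2|r|)z+|r|=0$, and any real roots lie in $[0,1)$. They exist exactly when $1+\delta^2|r|\ge2\sqrt{|r|}$, that is, when $|r|\le(1+\sqrt{1-\delta^2})^{-2}$. This is the stated bound. ∎

## APPENDIX. VERIFICATION OF CONDITION (A)

Inequalities of this kind are known, and proofs are included for completeness. The discrete argument follows Jana, Polyanskiy and Wu (2025). The Normal argument uses the polynomial approximation method of Chen and Wu (2026).

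Write $p=p_H$, $q=p_{H'}$, $\dot p=\int\theta p_\theta\,dH$ and $\dot q=\int\theta p_\theta\,dH'$. Under squared error loss, $\Delta=\int(\psi_H-\psi_{H'})^2p\,d\nu$, and
$$p(\psi_H-\psi_{H'})=(\dot p-\dot q)-\psi_{H'}(p-q).\tag{A.1}$$

**1. Finite parameter sets.** The right side of (A.1) is at most $C\sum_\theta p_\theta|H\{\theta\}-H'\{\theta\}|$ in absolute value. By the Cauchy–Schwarz inequality and the convexity of $1/x$,
$$\Delta\le C\|H-H'\|_1^2\max_{\theta,\theta'}\int p_\theta^2/p_{\theta'}\,d\nu.$$
Linear independence gives $\|H-H'\|_1\le C\|p-q\|_1$. Pinsker's inequality then gives $\Delta\le CK$.

For the next two cases, add to (A.1) its counterpart with $H$ and $H'$ exchanged, taking absolute values. This yields
$$p(\psi_H-\psi_{H'})^2\le8\frac{(\dot p-\dot q)^2}{p+q}+8a^2\frac{(p-q)^2}{p+q}.\tag{A.2}$$
We also have $\int(p-q)^2/(p+q)\le2\int(\sqrt p-\sqrt q)^2\le2K$.

**2. Discrete exponential families.** With $w(x)=g(x)/g(x+1)$, we have $\dot p(x)=w(x)p(x+1)\le ap(x)$, and likewise for $q$. Hence
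$$\frac{(\dot p-\dot q)^2}{p+q}(x)\le a\,w(x)\frac{(p-q)^2}{p+q}(x+1).$$
By (A.2), the terms with $x<M$ contribute at most $CMK$ to $\Delta$. The others contribute at most $a^2\sup_\theta P_\theta(X\ge M)\le Ce^{-cM}$. Take $M$ to be a sufficiently large multiple of $\log(n+1)$.

**3. The Normal family.** Let $\varphi$ be the standard Normal density. Put $D=(p-q)/\varphi$, $W=(p+q)/\varphi$ and $\rho=\varphi/W$, and work in $L_2(\rho)$. Then (A.2) gives
$$\Delta\le8\|D'\|^2+8a^2\|D\|^2,\qquad\|D\|^2\le2K.$$
Moreover $\rho'=-(x+b)\rho$, where $b=W'/W$ satisfies $|b|\le a$.

Let $Q_j$ be the orthonormal polynomials for $\rho$, with positive leading coefficients, and let $\alpha_j=\langle xQ_{j-1},Q_j\rangle$. For $i<j$, integration by parts gives $\langle Q_j',Q_i\rangle=\langle Q_j,(x+b)Q_i\rangle$. Thus
$$Q_j'=\alpha_jQ_{j-1}+e_j,\qquad\|e_j\|\le a.$$
Comparing leading coefficients gives $\langle Q_j',Q_{j-1}\rangle=j/\alpha_j$, so $\alpha_j\le\sqrt j+a$. Every polynomial $P$ of degree at most $m$ therefore satisfies $\|P'\|\le(1+2a)\sqrt m\,\|P\|$.

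Let $P$ be the Taylor polynomial of $D$ of degree $m$ at zero. Since $|D^{(j)}(x)|\le2a^je^{a|x|}$ and $y^j/j!\le2^{-j}e^{2y}$ for $y\ge0$,
$$|D-P|+|D'-P'|\le C2^{-m}e^{3a|x|}.$$
Also $\rho\le Ce^{a|x|}\varphi$. It follows that $\|D'\|^2\le Cm(\|D\|^2+4^{-m})$. Take $m=\lceil\log_2(n+1)\rceil$.

**4. The two-action problem.** Here $t\in[0,1]$ and $L(\theta,t)=t(\theta-\theta^\circ)^++(1-t)(\theta-\theta^\circ)^-$. The Bayes test compares the posterior mean with $\theta^\circ$. Where the tests for $H$ and $H'$ differ, the conditional excess loss is at most the difference of the two posterior means. The excess risk is therefore at most the square root of that for estimation, as in Lemma 2.4 of Yu (1970). Finally,
$$\{\lambda_n(K+n^{-1})\}^{1/2}\le(n\lambda_n)^{1/2}(K+n^{-1}).\qquad∎$$
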